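# Equilibrium Computation from Rankings Alone: Exponential Lower Bounds and the Power of Time Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

With numeric utility feedback, approximate coarse correlated equilibria (CCE) are easy to find, however many players there are. We show that this fails when players only *rank* their actions. Suppose a mediator proposes mixed strategy profiles, and each player returns her exact ranking against the current profile. Then finding a constant-accuracy CCE of an $N$-player, two-action game takes $2^{\Theta(N)}$ rounds, even with randomization and unlimited computation. In bounded-degree graphical games, the problem is PPAD-hard at accuracy $\Theta(1/N)$. For Plackett–Luce rankings with temperature $e^{-cN}\le\tau\le1$, the round complexity is $\exp(\Theta(\min\{N,1/\tau\}))$, up to a factor $\log N$. The exponential dependence on $1/\tau$ in existing algorithms is therefore unavoidable.

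Rankings of *time-average* utilities behave differently. We give a polynomial-time mediator under which the average play approaches the set of CCE at rate $\tilde O(T^{-1/3})$ in every normal-form game at temperature zero. In this regime, no online learner can guarantee average regret $o(1/\log T)$. The mediator is also efficient in bounded-degree graphical games and at every unknown temperature in $[0,1]$.

## 1 Introduction

The main computational argument for coarse correlated equilibrium is that it can be learned quickly. If every player runs a no-regret algorithm, the average play is an $\epsilon$-CCE after $O(\epsilon^{-2}\log n)$ rounds, where $n$ is the number of actions per player (Cesa-Bianchi and Lugosi, 2006). Approximate Nash equilibria, in contrast, need communication exponential in the number of players (Babichenko and Rubinstein, 2017).

This argument uses numeric utilities, which people can rarely supply. Liu et al. (2026) therefore considered a mediator who sees only each player's ranking of her own actions. Their algorithms find a CCE when the rankings follow a Plackett–Luce model with a known temperature $\tau>0$. They recover utilities from the frequency of *misrankings*, and their bounds carry a factor $\tau(e^{1/\tau}+1)^2$. The guarantees thus deteriorate as the players become more reliable, and they vanish for players who rank correctly.

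This leaves a basic question: *is a CCE tractable given rankings, or only given noise from which numbers can be extracted?* Lower bounds on online regret do not answer it. A mediator faces a fixed game, controls every player's strategy, and can probe a player's indifference points with mixed profiles.

**Contributions.** We study both feedback models of Liu et al.: rankings of instantaneous utilities (**InstUtil Rank**) and of time-average utilities (**AvgUtil Rank**).

1. Under InstUtil Rank with exact rankings, a constant-accuracy CCE needs $2^{\Omega(N)}$ rounds. The bound holds for every communication protocol that uses only the players' rankings against mixed profiles (Theorem 5.1).
2. In the same model, finding a CCE of a bounded-degree graphical game is PPAD-hard (Theorem 5.2).
3. We determine the exponent of the round complexity at every temperature in $[e^{-cN},1]$, up to constant factors. In this range, $\mathrm{poly}(N)$ rounds suffice exactly when $\tau=\Omega(1/\log N)$ (Theorem 5.3 and Corollary 6.3).
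4. Under AvgUtil Rank, an efficient mediator converges at a polynomial rate in every game, including at $\tau=0$ (Theorem 7.1). With item 2, this separates the two feedback models computationally.

| Feedback | Games | Temperature | Finding an $\epsilon$-CCE |
|---|---|---|---|
| InstUtil | two actions, small constant $\epsilon$ | $0$ | $2^{\Theta(N)}$ rounds |
| InstUtil | two actions, small constant $\epsilon$ | $[e^{-cN},1]$ | $e^{\Theta(\min\{N,1/\tau\})}$ rounds, up to $\log N$ |
| InstUtil | bounded-degree graphical, $\epsilon=\Theta(1/N)$ | $0$ | PPAD-hard |
| AvgUtil | $n$ actions, $q$ contexts | $0$ | $\tilde O(N^2n^2q^3/\epsilon^3)$ rounds, polynomial time |
| AvgUtil | $n$ actions, $q$ contexts | unknown, in $[0,1]$ | $\mathrm{poly}(N,n,q,1/\epsilon)$ rounds and time |

*Table 1: Summary of results. Contexts are defined in Section 3.1. One has $q\le n^{N-1}$ in general and $q\le n^d$ in graphical games of degree $d$.*

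## 2 Related Work

**Query and Communication Complexity of Equilibria.** Correlated equilibria need only polynomial communication (Hart and Mansour, 2010), and they are efficiently computable in many succinct games (Papadimitriou and Roughgarden, 2008). The exponential payoff-query lower bounds of Babichenko and Barman (2015) and Hart and Nisan (2018) concern deterministic algorithms or exact equilibria. Our exponential bounds allow both randomization and constant error. Anagnostides et al. (2026) prove PPAD-hardness of correlated equilibria in polytope games, where the players have far richer deviations than in a CCE.

Our constructions draw on lower bounds for Nash equilibria and fixed points. We use the tube construction of Hirsch, Papadimitriou and Vavasis (1989), developed further by Babichenko (2016) and Rubinstein (2016). We also use the encoding of fixed points by imitation games, as in Roughgarden and Weinstein (2016). Query lower bounds for Lipschitz games were studied by Goldberg and Katzman (2021).

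**Ordinal Information in Games.** Goldberg and Marmolejo-Cossío (2018) give upper bounds for finding Nash equilibria with best-response queries at mixed profiles. With two actions, these queries coincide with InstUtil Rank at $\tau=0$.

Conitzer (2024) studies equilibria that are robust to the choice of cardinal utilities. Barakat (2026) shows that, in continuous games, a distribution that is a CCE of every ordinally equivalent game must be supported on pure Nash equilibria. That equivalence only preserves comparisons against *pure* profiles. Our lower bounds must also hide utilities from queries at *mixed* profiles, which generally reveal cardinal information and always suffice to find an equilibrium.

Sampled fictitious play is a no-regret rule based on best responses (Li and Tewari, 2018). It needs responses to random subsamples of the history, which neither feedback model provides.

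**Learning from Observed Choices.** Lemma 6.1 is a version of the cutting-plane arguments used in contextual pricing and online inverse optimization (Cohen et al., 2020; Besbes et al., 2021; Gollapudi et al., 2021). Alanqary et al. (2026) apply related ideas to recommendations in unknown games. Section 7 combines this tool with the perturbed leader of Hannan (1957) and Kalai and Vempala (2005).

**Recent Work by Liu et al. (2026).** This is the closest work and the source of our model. Its lower bounds concern an online adversary, and it gives none for equilibrium computation. For AvgUtil Rank with $\tau\to0^+$, it proves an $\Omega(T/\log T)$ regret lower bound and observes that fictitious play still converges in special classes of games. Theorem 7.1 gives a polynomial rate in this regime for all games.

## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $\mathrm{sig}(x)=1/(1+e^{-x})$.

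### 3.1 Normal-Form Games

Player $i\in[N]$ has an action set $\mathcal A_i$ of size at most $n$, where $n\ge2$, and a utility $U_i:\prod_j\mathcal A_j\to[-1,1]$. A *strategy profile* $\pi$ is a product distribution over joint actions. Put $u_i^\pi(b)=\mathbb E_{a\sim\pi}U_i(b,a_{-i})$. For any distribution $\mu$ over joint actions, let
$$\mathrm{gap}(\mu)=\Big(\max_{i,\;b\in\mathcal A_i}\mathbb E_{a\sim\mu}\big[U_i(b,a_{-i})-U_i(a)\big]\Big)_+ .$$
Then $\mu$ is an *$\epsilon$-CCE* if $\mathrm{gap}(\mu)\le\epsilon$. It is an *$\epsilon$-Nash equilibrium* if it is also a product distribution.

A game has *$q$ contexts* if $U_i(a)=w_i(a_i,c_i(a_{-i}))$ for known, efficiently computable maps $c_i$, each taking at most $q$ values. We assume that a joint action realizing each value is known. The tables $w_i$ are unknown. This is the reduced form of Papadimitriou and Roughgarden (2008). Every game has $n^{N-1}$ contexts, and a graphical game of degree $d$ has $n^d$.

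### 3.2 Two Known Hardness Results

For $x\in\mathbb R^m$, let $\|x\|=(\frac1m\sum_jx_j^2)^{1/2}$ be the normalized Euclidean norm. The usual norm is $\|x\|_2$.

**Fact 3.1** (Ganor, Karthik and Pálvölgyi, 2021, Corollary 1.3). *There are constants $\lambda\ge1$ and $\epsilon_B\in(0,1]$ with the following property. Let $m$ be even. Alice and Bob hold maps $F_A,F_B:[0,1]^m\to[0,1]^{m/2}$ that are $\lambda$-Lipschitz in the normalized norms. Let $F=(F_A,F_B)$. Finding $y$ with $\|F(y)-y\|\le\epsilon_B$ has randomized communication complexity $2^{\Omega(m)}$.*

We allow public coins. The hard inputs have $2^{O(m)}$-bit descriptions, so by Newman's theorem this changes the complexity by only $O(m)$.

**Fact 3.2** (Rubinstein, 2018). *For some constant $\epsilon_R\in(0,1]$, it is PPAD-hard to find an $\epsilon_R$-Nash equilibrium of a degree-3 polymatrix game with two actions per player and utilities in $[0,1]$.*

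## 4 Equilibrium Computation with Ranking Feedback

We use the full-information protocol of Liu et al. (2026). In round $t$, the mediator chooses a strategy profile $\pi^{(t)}$. Each player $i$ then ranks $\mathcal A_i$ according to a score vector $r_i^{(t)}$.

- **InstUtil Rank:** $r_i^{(t)}=u_i^{\pi^{(t)}}$.
- **AvgUtil Rank:** $r_i^{(t)}=\frac1t\sum_{s\le t}u_i^{\pi^{(s)}}$.

For $\tau>0$, the ranking is drawn from the top down. Each position is filled by a remaining action $b$ with probability proportional to $\exp(r_i^{(t)}(b)/\tau)$, using fresh randomness for each player and round. For $\tau=0$, the actions are sorted by score, with ties broken by index.

After the last round, the mediator outputs any distribution $\mu$. It *finds an $\epsilon$-CCE* for a class of games if, in every game of the class, $\mathrm{gap}(\mu)\le\epsilon$ with probability at least $2/3$.

The mediator may be adaptive and randomized. Unless stated otherwise, it knows $\tau$ and has unlimited computation and precision. A *polynomial-time* mediator uses rational profiles and outputs a distribution that can be sampled in polynomial time.

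## 5 Hardness Results

Our main result concerns exact rankings.

**Theorem 5.1.** *There is a constant $\epsilon_0>0$ such that, under InstUtil Rank with $\tau=0$, every mediator that finds an $\epsilon_0$-CCE of $N$-player two-action games needs $2^{\Omega(N)}$ rounds.*

*More generally, suppose each player's input is her entire map from strategy profiles to exact rankings. Then every randomized broadcast protocol whose public output is an $\epsilon_0$-CCE with probability at least $2/3$ needs $2^{\Omega(N)}$ bits.*

The proof is in Appendix A. We multiply each player's utility by a hidden positive *stake*, which depends only on players who do not otherwise affect her. Under a product distribution the stake factors out, so no ranking reveals it. The output must therefore satisfy most players' incentive constraints for all possible stakes.

We use this to force two copies of a team of players to agree, in the spirit of Aumann (1976). Stakes that depend on one copy then force near-optimal responses to the *realized* actions of the other. A sample from the output is consequently an approximate Brouwer fixed point.

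Theorem 5.1 also covers any noise that depends only on the true ranking, such as Mallows noise, since a mediator could add that noise itself. The same construction gives a computational barrier.

**Theorem 5.2.** *There are constants $d$ and $c>0$ with the following property. Suppose a polynomial-time mediator, given the graph, finds a $(c/N)$-CCE of two-action graphical games of degree $d$ under InstUtil Rank with $\tau=0$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

At a positive temperature, the misrankings of a nearly indifferent player reveal her stake. We therefore need a different construction.

**Theorem 5.3.** *There are constants $\epsilon_0,c>0$ such that the following holds for all large $N$ and all $\tau\in[e^{-cN},1]$. Under InstUtil Rank, every mediator that finds an $\epsilon_0$-CCE of $N$-player two-action games needs at least $c\exp(c\min\{N,1/\tau\})$ rounds.*

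The proof is in Appendix B. In the hard games, each player has influence $O(1/N)$ on any other, so utilities concentrate under every product distribution. We secretly amplify a few players' utilities where their preferences are already strong. Such a change is almost invisible in the rankings. A CCE that survives it must put substantial mass on profiles where nearly everyone is content. All such profiles lie at the end of an exponentially long hidden path.

## 6 Equilibrium Computation with InstUtil Rank Feedback

### 6.1 Learning a Payoff Model

Our algorithms maintain a model of the utilities. It need not converge to the truth, but it can be caught making a large error only a few times.

**Lemma 6.1.** *Let $D\ge2$, $G\ge1$, $\eta\in(0,1]$ and $\rho=\eta/(4D)$. Let $w\in[-1,1]^D$ be unknown. There is a polynomial-time learner that maintains a vector $\hat w$ and processes a sequence of vectors $g$, each satisfying*
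$$\|g\|_2\le G,\qquad\langle\hat w,g\rangle\le0,\qquad\langle w,g\rangle\ge-\rho$$
*for the current $\hat w$. It makes an update whenever $\langle w,g\rangle>\eta$. It makes at most $M=O(D^2\log(DG/\eta))$ updates in total.*

### 6.2 Matching Upper Bounds

The following consequences of known techniques show that our lower bounds have the right exponent. Part (a) uses the estimation idea of Liu et al. (2026).

**Proposition 6.2.** *Consider two-action games under InstUtil Rank, and fix $\epsilon\in(0,1]$.*

*(a) For $\tau\in(0,1]$, an $\epsilon$-CCE can be found in $e^{O(1/\tau)}\log(2N)$ rounds.*

*(b) For $\tau\in[0,1]$, an $\epsilon$-Nash equilibrium of a game with $q$ contexts can be found in $\mathrm{poly}(N,q)$ rounds, with unlimited computation.*

Lemma 6.1 and Proposition 6.2 are proved in Appendix C. Take $q=2^{N-1}$, and let $\epsilon_0$ be small enough for both Theorems 5.1 and 5.3. With the convention $1/0=\infty$, we obtain the following.

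**Corollary 6.3.** *Let $Q(N,\tau)$ be the number of InstUtil Rank rounds needed to find an $\epsilon_0$-CCE of $N$-player two-action games. There are constants $c,C>0$ such that, for large $N$ and $\tau\in\{0\}\cup[e^{-cN},1]$,*
$$c\,e^{c\min\{N,1/\tau\}}\le Q(N,\tau)\le e^{C\min\{N,1/\tau\}}\log N .$$

In particular, with exact rankings, CCE and Nash equilibria both have round complexity $2^{\Theta(N)}$.

## 7 Equilibrium Computation with AvgUtil Rank Feedback

A time-average ranking compares actions against the whole history, which is a *correlated* distribution. Stakes no longer factor out. The new difficulty is that the mediator can move the history only slowly and can never undo a move.

Our mediator runs Hannan's perturbed leader on its model of the game. The perturbation is a short imaginary continuation of the history. Occasionally, the mediator actually plays such a continuation. The resulting ranking tests the model on exactly the distribution of inputs on which the model is being used.

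Time is divided into $S$ *steps*, and one pure joint action is played in each step. A step lasts one round when $\tau=0$ is known, and several rounds otherwise. Let $z_i(c)$ count the past steps in which player $i$ faced context $c$. Given a model $\hat w_i$, let
$$\beta_i(z)=\arg\max_{b\in\mathcal A_i}\langle\hat w_i(b,\cdot),z\rangle,$$
with ties broken by index. A *perturbation* for player $i$ is a vector $\xi$ with one independent uniform entry in $[W]$ for each of her contexts.

> **Algorithm 1 (Audited perturbed leader).** The parameters are $S$, $W$ and $p$. Keep one learner from Lemma 6.1 for each table $w_i$. Repeat the following until $S$ steps have been played.
>
> - **Regular step,** with probability $1-p$. Draw independent perturbations $\xi_1,\dots,\xi_N$. Play the joint action $(\beta_i(z_i+\xi_i))_{i\in[N]}$.
> - **Audit,** with probability $p$.
>   1. Draw a uniform player $i$ and a perturbation $\xi$ for her.
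>   2. For each of her contexts $c$, play a joint action realizing $c$ for $\xi(c)$ steps.
>   3. Let $z$ be her new count vector, and read her top action $b$ from her rankings.
>   4. Give her learner the vector $g$ defined by $\langle w',g\rangle=\langle w'(b,\cdot)-w'(\beta_i(z),\cdot),z\rangle$ for all $w'$.

**Theorem 7.1.** *Consider AvgUtil Rank in any game with $q$ contexts. Let $\bar\mu_T$ be the empirical distribution of play over all $T$ rounds, including audits.*

*(a) For $\tau=0$ and every $T\ge2$, Algorithm 1 with suitable parameters runs in time $\mathrm{poly}(N,n,q,T)$ and satisfies*
$$\mathbb E\,\mathrm{gap}(\bar\mu_T)=O\left(q\Big(\frac{N^2n^2\log(nqT)}{T}\Big)^{1/3}\right).$$

*(b) For every $\epsilon\in(0,1]$, one choice of parameters gives $\mathbb E\,\mathrm{gap}(\bar\mu_T)\le\epsilon$ for all $\tau\in[0,1]$, using $\mathrm{poly}(N,n,q,1/\epsilon)$ rounds and time.*

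The proof is in Appendix D. Only the top entry of each ranking is used. The games of Theorem 5.2 have $n,q=O(1)$, so the problem that is PPAD-hard under InstUtil Rank is solvable in polynomial time under AvgUtil Rank.

## 8 Conclusion and Limitations

The tractability of coarse correlated equilibria depends on what the players report. With exact instantaneous rankings, they inherit the exponential communication cost and the PPAD-hardness of Nash equilibria. With time-average rankings, a polynomial rate is available even though it is impossible against an online adversary.

Several limitations remain.

- The constants $\epsilon_0$ and $c$ are small.
- Our lower bounds do not cover $0<\tau<e^{-cN}$.
- Algorithm 1 relies on the mediator to coordinate audits.
- Its cost is polynomial in $q$, which is exponential in $N$ for unstructured games. We do not settle whether $\mathrm{poly}(N,n,1/\epsilon)$ rounds of exact time-average rankings suffice for such games.

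## References

- A. Alanqary, Z. Baba, M. Wu, A. Bayen. Learning to recommend in unknown games. Preprint, 2026.
- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
- R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *JACM*, 2016.
- Y. Babichenko, S. Barman. Query complexity of correlated equilibrium. *ACM TEAC*, 2015.
- Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017.
- A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.
- O. Besbes, Y. Fonseca, I. Lobel. Online learning from optimal actions. *COLT*, 2021.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
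- M. Cohen, I. Lobel, R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.
- V. Conitzer. The complexity of computing robust mediated equilibria in ordinal games. *AAAI*, 2024.
- A. Ganor, Karthik C. S., D. Pálvölgyi. On communication complexity of fixed point computation. *ACM TEAC*, 2021. arXiv:1909.10958.
- P. Goldberg, M. Katzman. Lower bounds for the query complexity of equilibria in Lipschitz games. arXiv:2107.03898, 2021.
- P. Goldberg, F. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
- S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games III*, 1957.
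- S. Hart, Y. Mansour. How long to equilibrium? *Games and Economic Behavior*, 2010.
- S. Hart, N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 2018.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, K. Zhang. Online learning and equilibrium computation with ranking feedback. *ICLR*, 2026. arXiv:2603.19221.
- C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.
- T. Roughgarden, O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
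- A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 2018.

## A Proof of Theorems 5.1 and 5.2

Here and in Appendix B, other values of $N$ are reached by adding a bounded number of dummy players.

### A.1 Games with Hidden Stakes

Fix a map $F:[0,1]^m\to[0,1]^m$, numbers $\epsilon,\gamma\in(0,1]$, and an integer $k\ge1/\gamma$.

There are four teams $X,X',Y,Y'$. Team $Z$ consists of the players $(Z,j,l)$ with $j\in[m]$ and $l\in[k]$, so $N=4km$. Every action set is $\{0,1\}$. The *state* of $Z$ is the vector $z\in[0,1]^m$ with
$$z_j=\frac1k\sum_{l=1}^k a_{(Z,j,l)}.$$
The four states are written $x,x',y,y'$. Each team has a *twin* $\bar Z$, with state $\bar z$, a *target* $V^Z$ and a *proxy* $\hat V^Z$:

| $Z$ | $\bar Z$ | $V^Z$ | $\hat V^Z$ |
|---|---|---|---|
| $X$ | $X'$ | $F(y)$ | $F(y')$ |
| $X'$ | $X$ | $F(y)$ | $F(y')$ |
| $Y$ | $Y'$ | $x$ | $x'$ |
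| $Y'$ | $Y$ | $x$ | $x'$ |

Player $i=(Z,j,l)$ has a *menu* of $2k+2$ events:

- $\{a_{(\bar Z,j,l')}=b\}$, for $l'\in[k]$ and $b\in\{0,1\}$;
- $\{\hat V_j^Z\le l/k-2\gamma\}$ and $\{\hat V_j^Z\ge l/k+2\gamma\}$.

A game is specified by choosing one event $E_i$ from each menu. The utilities are
$$U_i(a)=a_i\,\Big(V_j^Z-\frac lk\Big)\,\frac{\epsilon+\mathbf 1_{E_i}}2\in[-1,1].$$
The last factor is the stake.

Neither $V_j^Z$ nor $E_i$ depends on $a_i$, and the table shows that they depend on disjoint sets of players. Hence, for every strategy profile $\pi$,
$$u_i^\pi(1)-u_i^\pi(0)=\Big(\mathbb E_\pi V_j^Z-\frac lk\Big)\frac{\epsilon+\pi(E_i)}2 .\tag{1}$$
The second factor is positive, so *no exact ranking depends on the chosen events*.

Call player $i$ *safe* for a distribution $\mu$ if, for every event in her menu, neither constant action improves her expected utility under $\mu$ by more than $\epsilon$. Call coordinate $j$ safe if all $4k$ players $(Z,j,l)$ are safe. Put $B=4k+4$.

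**Lemma A.1.** *Suppose a mediator or protocol as in Theorem 5.1 finds an $\epsilon$-CCE for every choice of the events. Then, with probability at least $1/2$, its output has at most $B$ unsafe coordinates.*

*Proof.* Choose the events independently and uniformly from the menus. By (1), the output $\mu$ is independent of this choice. Each unsafe player has a menu event under which she gains more than $\epsilon$. So a fixed $\mu$ with more than $B$ unsafe players is an $\epsilon$-CCE with probability at most
$$\Big(1-\frac1{2k+2}\Big)^B\le e^{-2}<\frac16 .$$
Therefore $\mu$ has at most $B$ unsafe players with probability at least $2/3-1/6$. ∎

**Lemma A.2.** *Let $j$ be safe for $\mu$, and let $a\sim\mu$. For every team $Z$,*
$$\Pr\big(|z_j-\bar z_j|>1/k\big)\le6k^3\epsilon,\tag{2}$$
$$\Pr\big(|z_j-\hat V_j^Z|>3\gamma\big)\le\frac{2k}\gamma\big(3\epsilon+2\nu_j^Z\big),\tag{3}$$
*where $\nu_j^Z=\Pr(|V_j^Z-\hat V_j^Z|>\gamma)$.*

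*Proof.* Write $V=V_j^Z$ and $\hat V=\hat V_j^Z$. Let $i=(Z,j,l)$, and let $E$ be in her menu. Since $|V-l/k|\le1$, her constraints for deviating to $0$ and to $1$ give
$$\mathbb E\big[a_i\mathbf 1_E\,(l/k-V)\big]\le3\epsilon,\qquad\mathbb E\big[(1-a_i)\mathbf 1_E\,(V-l/k)\big]\le3\epsilon.\tag{4}$$

*Proof of (2).* Let $i'=(\bar Z,j,l')$ with $l'<l$, and let $H=\{a_i=1,\ a_{i'}=0\}$. Apply the first inequality of (4) to $i$ with the event $\{a_{i'}=0\}$. Apply the second to $i'$ with the event $\{a_i=1\}$. Twins have the same target, so $V$ cancels when we add them:
$$\Pr(H)\,\frac{l-l'}k\le6\epsilon.$$
Thus $\Pr(H)\le6k\epsilon$. Counting both orders of the twins, there are at most $k^2$ such events.

Suppose none of them occurs. If $kz_j=r\ge1$, then some player $(Z,j,l)$ with $l\ge r$ plays $1$. Every $(\bar Z,j,l')$ with $l'<r$ must then play $1$, so $\bar z_j\ge z_j-1/k$. This also holds when $r=0$, and the reverse inequality is symmetric. This proves (2).

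*Proof of (3).* Let $H=\{a_i=1,\ \hat V\le l/k-2\gamma\}$. On $H$ we have
$$l/k-V\ge\gamma-2\cdot\mathbf 1\{|V-\hat V|>\gamma\}.$$
So (4) gives $\Pr(H)\le(3\epsilon+2\nu_j^Z)/\gamma$. The same bound holds for the event $\{a_i=0,\ \hat V\ge l/k+2\gamma\}$.

Suppose none of these $2k$ events occurs. Then all levels with $l/k\le\hat V-2\gamma$ play $1$, and all levels with $l/k\ge\hat V+2\gamma$ play $0$. Hence $|z_j-\hat V|\le2\gamma+1/k\le3\gamma$. ∎

### A.2 Proof of Theorem 5.1

Let $F$ be an instance of Fact 3.1. It is $\lambda$-Lipschitz. Set $\gamma=\epsilon_B/28$, and choose a constant $k\ge1/\gamma$ so large that
$$\frac1{k^2}+\frac1{\gamma k^4}+\frac{12\lambda^2}{k\gamma^3}\le\gamma^2.$$
Set $\epsilon_0=\epsilon=1/(6k^5)$, and assume $m\ge Bk^2$.

Let $\mu$ have at most $B$ unsafe coordinates. For each team, (2) gives
$$\mathbb E\|z-\bar z\|^2\le\frac1{k^2}+6k^3\epsilon+\frac Bm\le\frac3{k^2}.$$
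Therefore $\mathbb E\|V^Z-\hat V^Z\|^2\le3\lambda^2/k^2$. By Markov's inequality, $\frac1m\sum_j\nu_j^Z\le3\lambda^2/(k\gamma)^2$. Now (3) gives
$$\mathbb E\|z-\hat V^Z\|^2\le9\gamma^2+\frac Bm+\frac{2k}\gamma\Big(3\epsilon+\frac{6\lambda^2}{k^2\gamma^2}\Big)\le10\gamma^2.$$
Applying this to $Z=X'$ and to $Z=Y'$ yields
$$\mathbb E\|F(y')-y'\|\le\mathbb E\|F(y')-x'\|+\mathbb E\|x'-y'\|\le7\gamma=\epsilon_B/4.$$
So a sample from $\mu$ satisfies $\|F(y')-y'\|\le\epsilon_B/2$ with probability at least $1/2$.

By (1), each player's entire ranking map is determined by at most one coordinate function $F_j$. It is therefore known to Alice or to Bob. With public coins, they can simulate a $T$-round mediator using $NT$ bits, or a broadcast protocol at its own cost.

They then sample $y'$ from the output. Each announces whether his or her half of $F(y')-y'$ has normalized norm at most $\epsilon_B$. If both say yes, $y'$ is a solution. Both do say yes when $\|F(y')-y'\|\le\epsilon_B/2$.

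By Lemma A.1, one attempt succeeds with probability at least $1/4$. Four independent attempts succeed with probability greater than $2/3$. Fact 3.1 now gives $4(NT+2)\ge2^{\Omega(m)}=2^{\Omega(N)}$, and likewise for the cost of a broadcast protocol. ∎

### A.3 Proof of Theorem 5.2

Take an $m_0$-player instance of Fact 3.2. Set $\gamma=\epsilon_R/6$ and $k=\lceil3/\gamma\rceil$. Form the disjoint union of $B+1$ copies of the instance, which has $m=(B+1)m_0$ players.

View $y\in[0,1]^m$ as a mixed profile. Let $\Delta_j(y)\in[-1,1]$ be the advantage of action $1$ over action $0$ for player $j$. It is affine in at most three coordinates, and its linear coefficients have absolute sum at most $2$. Define
$$F_j(y)=\min\{1,\max\{0,\,y_j+\Delta_j(y)\}\}.$$
This function depends on at most four coordinates and is $3$-Lipschitz in their maximum norm.

If $\Delta_j\ge0$, player $j$'s best deviation gains $\Delta_j(1-y_j)\le\min\{\Delta_j,1-y_j\}=|F_j(y)-y_j|$. The case $\Delta_j<0$ is symmetric. So it suffices to find $y$ with $|F_j(y)-y_j|\le\epsilon_R$ throughout one copy.

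Apply Section A.1 to $F$. Connect each player $(Z,j,l)$ to everyone on whom $V_j^Z$ or any of her menu events depends. This graph has degree $O(k)$ and does not depend on the chosen events. The rankings in (1) can be computed exactly in polynomial time, since $V_j^Z$ involves at most $4k$ players. Hence we can simulate the mediator in polynomial time.

By Lemma A.1, with probability at least $1/2$ some copy has only safe coordinates. For $j$ in that copy, (2) and $3/k\le\gamma$ give $\nu_j^Z\le24k^3\epsilon$. By (3), each of the $2m_0$ inequalities
$$|x'_j-F_j(y')|\le3\gamma,\qquad|y'_j-x'_j|\le3\gamma$$
fails with probability at most $102k^4\epsilon/\gamma$.

Take $\epsilon=c/N$ for a small enough constant $c$. Then all these inequalities hold together with probability at least $1/2$, and $y'$ restricts to an $\epsilon_R$-Nash equilibrium of that copy. Sampling once and checking every copy solves the instance with probability at least $1/4$. ∎

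## B Proof of Theorem 5.3

Let $K=70$ and $N=Km$, with $m$ large. The players form $K$ blocks of size $m$, and the actions are $\pm1$. Let $d(a,a')$ be the Hamming distance divided by $m$. All constants below are absolute.

We twice use the following coupling bound. The total variation distance between two adaptive runs is at most the sum over rounds of the expected distance between their conditional laws of feedback. The expectation may be taken along either run.

### B.1 A Hidden Path

Let $L=\lfloor e^{m/1000}\rfloor$. Draw independent uniform strings $v_h\in\{\pm1\}^m$ for $-K<h\le L$. For $0\le j\le L$, let $P_j\in\{\pm1\}^N$ hold $v_h$ in block $h\bmod K$, for each $h\in(j-K,j]$. Consecutive points differ only within one block.

Extend the path to real arguments by linear interpolation, with $P(s)=P_0$ for $s\le0$ and $P(s)=P_L$ for $s\ge L$.

Call the path *typical* if both of the following hold.

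- For $h\ne h'$, the strings $v_h$ and $v_{h'}$ differ in at least $0.4m$ positions.
- For $h\notin\{h',h''\}$, we have $v_{h'}=v_{h''}=-v_h$ in at least $0.2m$ positions.

By Hoeffding's inequality, the path is typical except with probability $2(L+K)^3e^{-m/200}=o(1)$. For a typical path,
$$d(P_j,P_{j'})\ge0.4\min\{|j-j'|,K\}.\tag{5}$$

For a joint action $a$, define
$$d(a)=\min_jd(a,P_j),\qquad\alpha_j(a)=(7-d(a,P_j))_+,\qquad s(a)=\frac{\sum_jj\,\alpha_j(a)}{\sum_j\alpha_j(a)},$$
where $s(a)$ is defined when $d(a)<7$. We also need two piecewise linear functions:

- $\ell(d)$ equals $K$ for $d\le3$ and $-K$ for $d\ge4$, and is linear in between;
- $\omega(d)$ equals $0$ for $d\le4$ and $1$ for $d\ge5$, and is linear in between.

Set $f(a)=P_0$ if $d(a)\ge5$. Otherwise set
$$f(a)=\big(1-\omega(d(a))\big)\,P\big(s(a)+\ell(d(a))\big)+\omega(d(a))\,P_0 .$$
As $a$ moves away from the path, $f$ points first ahead along it, then backward along it, and finally to its start. This follows the layering of Hirsch, Papadimitriou and Vavasis (1989).

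Call $a$ *final* if $d(a,P_j)<7$ for some $j>L-2K$. Call player $i$ *unhappy* at $a$ if $f_i(a)=-a_i$.

**Lemma B.1.** *Suppose the path is typical.*

*(a) Changing one player's action changes each $f_i$ by at most $C_0/m$, for a constant $C_0$.*

*(b) At every joint action that is not final, at least $m$ players are unhappy.*

*Proof.* If $\alpha_j(a)$ and $\alpha_{j'}(a)$ are both positive, then $d(P_j,P_{j'})<14$. By (5), $|j-j'|<35$. In particular,
$$\alpha_j(a)>0\ \Longrightarrow\ |s(a)-j|<35.\tag{6}$$

(a) Let $a$ and $a'$ differ in one action. If both $d(a)$ and $d(a')$ are at least $5$, then $f(a)=f(a')$. Otherwise, some $j$ has $\alpha_j\ge1$ at both points, and every index with positive weight at either point is within $35$ of $j$.

Each weight changes by at most $1/m$, and the total weight is at least $1$. Hence $s-j=\sum_h(h-j)\alpha_h/\sum_h\alpha_h$ changes by $O(1/m)$. Also, $d(\cdot)$ changes by at most $1/m$. The claim follows because $\ell$, $\omega$ and each coordinate of $P(\cdot)$ are bounded and $O(1)$-Lipschitz.

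(b) If $d(a)\ge5$, then $f(a)=P_0$ and at least $5m$ players are unhappy.

Otherwise, let $P_j$ be a nearest path point. Since $a$ is not final, $j\le L-2K$. Let $s'$ be $s(a)+\ell(d(a))$ clipped to $[0,L]$, and let $r=\lfloor s'\rfloor$. Then $P(s')$ equals $P_r$ outside one block.

*Case 1: $d(a)\le4$.* Here $f(a)=P(s')$. We claim that $d(a,P_r)\ge3$. This is immediate if $d(a)\ge3$. If $d(a)<3$, then (6) gives $s'=s(a)+70$ and $r\ge j+35$, so (5) gives $d(a,P_r)\ge14-3$. After discarding one block, at least $2m$ players are unhappy.

*Case 2: $4<d(a)<5$ and $s(a)\le70$.* Here $f(a)=P_0$, so at least $4m$ players are unhappy.

*Case 3: $4<d(a)<5$ and $s(a)>70$.* By (6), $0\le r\le j-35$. The $35$ strings $v_h$ with $j-35<h\le j$ are used in $P_j$, but not in $P_r$ or $P_0$. By typicality, $P_r=P_0=-P_j$ in at least $35\cdot0.2m=7m$ positions.

Discard the at most $m$ positions where $P(s')\ne P_r$, and the at most $5m$ positions where $a\ne P_j$. At least $m$ positions remain, and $f_i(a)=-a_i$ in each. ∎

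### B.2 The Games

Let $\phi_i(a_{-i})=f_i(+1,a_{-i})$ and $\delta=1/(100K)$. For $\theta\in\{0,\pm1\}^N$, define the game $\Gamma_\theta$ by
$$U_i(a)=\frac{a_i}2\Lambda_i(a_{-i}),\qquad\Lambda_i=\delta\phi_i+\theta_i\big(\theta_i\phi_i-\tfrac12\big)_+ .$$
At a profile $\pi$, player $i$ ranks $+1$ first with probability $\mathrm{sig}(\mathbb E_\pi\Lambda_i/\tau)$.

Draw the $\theta_i$ independently of each other and of the path, with $\Pr(\theta_i=1)=\Pr(\theta_i=-1)=12K/N$.

**Lemma B.2.** *Fix a typical path and a distribution $\mu$ with $\mu(\text{final})\le1/2$. Then $\mu$ is a $\delta$-CCE of $\Gamma_\theta$ with probability at most $e^{-3}$.*

*Proof.* By Lemma B.1(b), the expected number of unhappy players under $\mu$ is at least $N/(2K)$. So at least $N/(4K)$ players are unhappy with probability at least $1/(4K)$. Each such player $i$ has a sign $b_i$ with
$$\mu(a_i=-b_i\text{ and }i\text{ is unhappy})\ge\frac1{8K}.$$
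On this event, $b_i\phi_i\ge1-C_0/m\ge3/4$. If $\theta_i=b_i$, her gain from always playing $b_i$ is
$$\mathbb E_\mu\big[\mathbf 1\{a_i=-b_i\}\,b_i\Lambda_i\big]\ge-\delta+\frac14\cdot\frac1{8K}>\delta.$$
The probability that $\theta_i\ne b_i$ for all these players is at most $(1-12K/N)^{N/(4K)}\le e^{-3}$. ∎

### B.3 The Rankings Hide $\theta$

**Lemma B.3.** *Fix a typical path and a $T$-round mediator. Averaged over $\theta$, the total variation distance between its outputs in $\Gamma_\theta$ and in $\Gamma_0$ is at most $24KT\zeta$, where*
$$\zeta=e^{-c_1m}/\tau+e^{-\delta/(4\tau)}$$
*and $c_1>0$ is a constant.*

*Proof.* Fix a profile $\pi$ and a player with $\theta_i\ne0$.

Suppose first that $\mathbb E_\pi[\theta_i\phi_i]\le1/4$. By Lemma B.1(a) and McDiarmid's inequality,
$$\pi(\theta_i\phi_i>1/2)\le e^{-c_1m},\qquad c_1=\frac1{8KC_0^2}.$$
So $\mathbb E_\pi\Lambda_i$ differs between the two games by at most $e^{-c_1m}$. Her ranking probabilities differ by at most $e^{-c_1m}/\tau$.

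Suppose instead that $\mathbb E_\pi[\theta_i\phi_i]>1/4$. In both games, action $\theta_i$ has advantage at least $\delta/4$. It is ranked first with probability at least $1-e^{-\delta/(4\tau)}$.

In either case, the laws of her ranking are within $\zeta$. Players with $\theta_i=0$ respond identically in the two games. The expected number of other players is $24K$, so the coupling bound gives the claim. ∎

### B.4 The Rankings Hide the End of the Path

**Lemma B.4.** *Run a $T$-round mediator in $\Gamma_0$ with a random path, where $(2T+3)K\le L$. Its output satisfies*
$$\Pr\big(\mu(\text{final})>1/2\big)\le(2+NT/\tau)\,Le^{-m}.$$

*Proof.* We do not condition on typicality here.

Let $f^{[J]}$ be defined like $f$, except that $d(a)$ and $s(a)$ use only $P_0,\dots,P_J$. It depends only on strings with index at most $J+K$. Moreover, $f^{[J]}(a)=f(a)$ whenever $d(a,P_j)\ge7$ for all $j>J$.

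Consider a hybrid run that answers round $t$ using $f^{[J_t]}$ in place of $f$, where $J_t=(2t-1)K$. In this run, $\pi^{(t)}$ is independent of all strings with index above $2(t-1)K$.

Let $a\sim\pi^{(t)}$. For each $j>J_t$, the point $P_j$ is uniform and independent of $a$. Since $\mathbb E\,d(a,P_j)=35$, Hoeffding's inequality gives $\Pr(d(a,P_j)<8)\le e^{-m}$. So the set
$$H_t=\{a:\ d(a,P_j)<8\text{ for some }j>J_t\}$$
satisfies $\mathbb E\,\pi^{(t)}(H_t)\le Le^{-m}$.

For $a\notin H_t$, the true and hybrid values of every $\phi_i$ agree, because setting $a_i=+1$ changes distances by at most $1/m$. The true and hybrid laws of the feedback in round $t$ are therefore within $N\pi^{(t)}(H_t)/\tau$. Apply the coupling bound for each path and average over paths. The two runs can be coupled, on the same path, to differ with probability at most $NTLe^{-m}/\tau$.

The hybrid output is independent of all strings with index above $2TK$. Every $P_j$ with $j>L-2K$ consists of such strings. Hence $\mathbb E\,\mu(\text{final})\le Le^{-m}$ in the hybrid run, and Markov's inequality finishes the proof. ∎

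### B.5 Completing the Proof

Let $\epsilon_0\le\delta$, $\tau\ge e^{-cN}$ and $T\le c\exp(c\min\{N,1/\tau\})$. For small $c$ and large $N$, we have $(2T+3)K\le L$.

The output in $\Gamma_0$ is independent of $\theta$. So Lemmas B.2–B.4 bound the probability of success in the random game $\Gamma_\theta$ by
$$o(1)+24KT\big(e^{-c_1m}/\tau+e^{-\delta/(4\tau)}\big)+(2+NT/\tau)Le^{-m}+e^{-3}.$$
For $c\le\delta/4$, the term $24KTe^{-\delta/(4\tau)}$ is at most $24Kc$. For a small enough constant $c$, all remaining terms except $e^{-3}$ tend to zero, and the sum is below $2/3$. Hence there is a fixed game in which the mediator succeeds with probability below $2/3$. ∎

## C Proof of Lemma 6.1 and Proposition 6.2

*Proof of Lemma 6.1.* Maintain an ellipsoid $\mathcal E$ with center $\hat w$ that contains the ball $\mathcal B$ of radius $\rho/G$ around $w$. Start with the ball of radius $2\sqrt D$ around the origin. Given $g$, compute
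$$h=\max_{w'\in\mathcal E}\langle w'-\hat w,g\rangle.$$

If $h\le\eta$, do nothing. In this case $\langle w,g\rangle\le\langle\hat w,g\rangle+h\le\eta$.

If $h>\eta$, make an update. Every $w'\in\mathcal B$ satisfies
$$\langle w'-\hat w,g\rangle\ge-2\rho\ge-\frac h{2D}.$$
The shallow-cut ellipsoid step (Grötschel, Lovász and Schrijver, 1988, Section 3.3) encloses the part of $\mathcal E$ where $\langle w'-\hat w,g\rangle\ge-h/(2D)$ in a new ellipsoid. It runs in polynomial time and multiplies the volume by $e^{-\Omega(1/D)}$.

The initial volume is $(2\sqrt DG/\rho)^D$ times that of $\mathcal B$. So there are $O(D^2\log(DG/\eta))$ updates. ∎

*Proof of Proposition 6.2.* (a) A player whose first action has advantage $x\in[-2,2]$ ranks it first with probability $\mathrm{sig}(x/\tau)$. For $\tau\le1$, this function has derivative at least $e^{-2/\tau}/4$ on $[-2,2]$.

Run Hedge for every player for $O(\epsilon^{-2})$ iterations. Repeat each profile $O(e^{4/\tau}\epsilon^{-2}\log(2N/\epsilon))$ times, and estimate the advantages by inverting the empirical frequencies and clipping to $[-2,2]$. By Hoeffding's inequality, all estimates are within $\epsilon/4$ with probability at least $2/3$. The average regret is at most $\epsilon/2$ for the estimates, and hence at most $\epsilon$ for the true utilities. Output the average of the profiles.

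(b) Use one learner per player, with $D=2q$, $G=2$ and $\eta=\epsilon/2$. In each stage, compute a Nash equilibrium $\pi$ of the model game $(\hat w_i)_i$ and propose it repeatedly. Let $b_i$ be the action that player $i$ most often ranks first.

An action with advantage above $\rho$ is ranked first with probability at least $\mathrm{sig}(\rho)$. So $O(\rho^{-2}\log(2NM))$ repetitions ensure, with probability at least $2/3$, that every $b_i$ in the first $NM+1$ stages is a $\rho$-best response.

Give learner $i$ the vector $g$ for which $\langle w',g\rangle$ is her gain, under table $w'$, from deviating from $\pi$ to $b_i$. It satisfies the hypotheses of Lemma 6.1. Within $NM+1$ stages there is one in which no learner updates. Output its profile, at which every player's best deviation gains at most $\eta+\rho\le\epsilon$. ∎

## D Proof of Theorem 7.1

Fix $\epsilon\in(0,1]$, and set
$$W=\lceil1/\epsilon\rceil,\qquad p=\frac\epsilon{qW}.$$
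Run each learner with $D=nq$ (padding its table with zeros), $\eta=\epsilon$ and $G=2(S+qW)$. Let $\rho$ and $M$ be as in Lemma 6.1. Define
$$\Phi_i(z)=\max_b\langle w_i(b,\cdot),z\rangle,\qquad\mathrm{err}_i(z)=\Phi_i(z)-\langle w_i(\beta_i(z),\cdot),z\rangle.$$
The second quantity depends on the current model. Call an audit *accurate* if its reported action $b$ satisfies $\langle w_i(b,\cdot),z\rangle\ge\Phi_i(z)-\rho$.

### D.1 The Gap under Accurate Audits

**Lemma D.1.** *If every audit is accurate and $S\ge N^2qM/\epsilon^3$, then the empirical distribution of the $S$ steps has expected gap $O(\epsilon)$.*

*Proof.* An *iteration* is one regular step or one audit. There are at most $S$ iterations. At the start of iteration $s$, let
$$\varrho_{i,s}=\Pr_\xi\big(\mathrm{err}_i(z_i+\xi)>2\epsilon\big).$$

*The model is rarely wrong.* An audit of player $i$ ends at $z=z_i+\xi$. Its vector $g$ satisfies
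$$\|g\|_2\le G,\qquad\langle\hat w_i,g\rangle\le0,\qquad\langle w_i,g\rangle\ge\mathrm{err}_i(z)-\rho\ge-\rho.$$
If $\mathrm{err}_i(z)>2\epsilon$, the learner must update. Hence, given the past, iteration $s$ causes an update of learner $i$ with probability at least $(p/N)\varrho_{i,s}$. For this count, imagine that an audit interrupted by the horizon is completed. By Lemma 6.1,
$$\mathbb E\sum_s\varrho_{i,s}\le NM/p.\tag{7}$$

*A potential function.* Let $\Psi_i(z)=\mathbb E_\xi\Phi_i(z+\xi)$, so that $|\Psi_i-\Phi_i|\le qW$. Let $e_c$ be the unit vector of context $c$. For every $z'$, the increment $\Phi_i(z')-\Phi_i(z'-e_c)$ is at most $1$. It is also at most $w_i(\beta_i(z'),c)+\mathrm{err}_i(z')$. Therefore
$$\Phi_i(z')-\Phi_i(z'-e_c)\le w_i(\beta_i(z'),c)+2\epsilon+2\cdot\mathbf 1\{\mathrm{err}_i(z')>2\epsilon\}.$$

The right side takes values in an interval of length $4$. The laws of $\xi+e_c$ and $\xi$ are at total variation distance $1/W$. Averaging with $z'=z_i+\xi+e_c$ gives
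$$\Psi_i(z_i+e_c)-\Psi_i(z_i)\le\mathbb E_\xi\,w_i(\beta_i(z_i+\xi),c)+2\epsilon+2\varrho_{i,s}+\frac4W.\tag{8}$$

*Summing over steps.* In a regular step, the context $c=c_i(a_{-i})$ is independent of $\xi_i$ given the past. So the first term on the right of (8), minus the realized utility $U_i(a)$, is a martingale difference bounded by $2$. Let $\Xi_i$ be the sum of these differences. By the Azuma–Hoeffding inequality,
$$\mathbb E\max_i|\Xi_i|=O\big(\sqrt{S\log(2N)}\big).$$

In a step belonging to any audit, the increase of $\Psi_i$ exceeds $U_i(a)$ by at most $2$. The number $A$ of such steps satisfies $\mathbb EA\le SpqW=\epsilon S$.

Let $R_i$ be the final value of $\Phi_i(z_i)$ minus player $i$'s total realized utility. Telescoping gives
$$R_i\le2qW+S\Big(2\epsilon+\frac4W\Big)+2\sum_s\varrho_{i,s}+2A+|\Xi_i|.$$
The gap equals $(\max_iR_i)_+/S$. Summing (7) over the players, its expectation is at most
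$$\frac{2qW}S+8\epsilon+\frac{2N^2M}{pS}+O\Big(\sqrt{\frac{\log(2N)}S}\Big)=O(\epsilon).\qquad∎$$

### D.2 Zero Temperature

Let each step last one round, so $S=T$. The top action at the end of an audit maximizes $\langle w_i(b,\cdot),z\rangle$, so every audit is accurate. For a large constant $C$, take
$$\epsilon=Cq\Big(\frac{N^2n^2\log(nqT)}T\Big)^{1/3}.$$
If $\epsilon>1$, the claim is trivial. Otherwise $M=O(n^2q^2\log(nqT))$, and the hypothesis of Lemma D.1 holds. This proves part (a).

### D.3 Unknown Temperature

Choose $S=\mathrm{poly}(N,n,q,1/\epsilon)$ satisfying the hypothesis of Lemma D.1. Set
$$\alpha=\frac\rho{10nS},\qquad r=\big\lceil\alpha^{-2}\log(2nS/\epsilon)\big\rceil,\qquad H=\lceil4r/\rho\rceil.$$
Let each step last $H$ rounds, so $T=SH$. At the end of an audit of player $i$, report the action that she most often ranked first during the last $r$ rounds.

Let $\bar p(b)$ be the average, over those rounds, of the probability that $b$ is ranked first. By Hoeffding's inequality, all empirical frequencies are within $\alpha$ of $\bar p$, except with probability $\epsilon/S$. We show that the audit is accurate on this event.

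Let $b^*$ attain $\Phi_i(z)$, and suppose that the reported action $b$ is worse by more than $\rho$. In each of the last $r$ rounds, the cumulative utility of any action $b'$ is within $r$ of $H\langle w_i(b',\cdot),z\rangle$. So the score of $b^*$ exceeds that of $b$ by at least
$$\frac{\rho H-2r}T\ge\frac\rho{2S}.$$
For every $\tau\in[0,1]$, it follows that $\bar p(b^*)\ge e^{\rho/(2S)}\bar p(b)$.

The action $b$ is the most frequent, so $\bar p(b)\ge1/n-\alpha\ge0.9/n$. Hence
$$\bar p(b^*)-\bar p(b)\ge\frac\rho{2S}\cdot\frac{0.9}n>2\alpha.$$
Then $b^*$ was ranked first more often than $b$, a contradiction.

Finally, compare the run with an idealized one in which every inaccurate report is replaced by an accurate one. The two runs differ with probability at most $\epsilon$, and Lemma D.1 applies to the idealized run. Gaps are at most $2$, so $\mathbb E\,\mathrm{gap}(\bar\mu_T)=O(\epsilon)$. Rescaling $\epsilon$ by a constant proves part (b). ∎
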